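# A Stagewise Combined Homotopy with Linear Expected Path Length for Weakly Coupled Nonconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Probability-one homotopy theory supplies a path but no bound on its length. We prove such a bound for nonconvex polynomial programs with $N$ stages of bounded dimension and degree. Each stage has its own equality constraints and boundedly many inequality constraints, the latter defining a bounded, regular set with the normal cone condition. The linear costs carry uniform noise, and consecutive stages are coupled in the objective with a strength that is small relative to the noise but independent of $N$. We give each stage its own parameter in the combined homotopy of Yang, Yu and Xu, and lower these parameters in turn to a level $\theta>0$. From every interior starting point, feasible or not, the path has expected length $O(N)$, uniformly in $\theta$ and in the coefficients of the stages. For finitely many stage types, fixed $\theta$ and noise level, and starting points away from the boundary, polynomially many Newton steps trace it with high probability. In contrast, for identical uncoupled stages and random starts, the original path has length $\exp(\Omega(\sqrt N))$ with high probability whenever one stage has a turning point with positive probability.

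**Key words:** *nonconvex programming, homotopy method, infeasible interior point method, multistage problem, average-case complexity*

**Mathematics Subject Classification:** *65H20, 90C30, 90C51, 90C60*

## 1 Introduction

The subject of this paper is the multistage program

$$\begin{array}{ll}\min & \displaystyle\sum_{i=1}^N\big(f_i(x_i)+c_i^Tx_i\big)+q(x),\qquad q(x)=\sum_{i=1}^{N-1}q_i(x_i,x_{i+1}),\\ \text{s.t.} & h_i(x_i)=0,\quad g_i(x_i)\le 0,\qquad i=1,\dots,N,\end{array}\tag{1.1}$$

where $x_i\in R^d$, the maps $h_i$ and $g_i$ are vector valued, and no convexity is assumed.

Probability-one homotopies [3] reach a Karush–Kuhn–Tucker (KKT) point by following a curve, without requiring a nonsingular Hessian; see [17]. The combined homotopy interior point method does so under a normal cone condition [5, 10]. For a general program with data $f,g,h$, Yang, Yu and Xu [18] introduced the combined homotopy infeasible interior point (CHIIP) equations

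$$\begin{pmatrix}(1-\mu)(\nabla f+\nabla g\,y+\nabla h\,z)+\mu(x-x^{(0)})\\ Yg+\mu e\\ h-\mu z\end{pmatrix}=0,\tag{1.2}$$

whose starting point may violate the equalities. Their case for the method is that a smooth path keeps supplying good initial guesses. They test it on a multistage problem with up to 500 stages.

Good initial guesses are useful only if the path is short. A polynomial bound for a combined homotopy is known for convex programs [20]. For general fixed point problems, a homotopy path can reverse direction exponentially often, and finding its end is PSPACE-complete [8]. Average-case questions for real path following go back at least to Renegar [12], and simple embeddings have been reported to be inefficient on large circuits [13]. We know of no polynomial length bound for a class of coupled nonconvex programs of growing dimension whose Hessians may be singular.

We obtain such a bound for polynomial problems (1.1) whose stages are bounded, regular and satisfy the normal cone condition. As in smoothed analysis [15], $c$ is random, and we assume that the coupling is a sufficiently small fixed fraction of the noise. Our only change to (1.2) is that the stages receive separate parameters, which are lowered one after another.

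- The path has expected length $O(N)$. The constant does not depend on the final parameter value, the starting point, or the conditioning of the stages (Theorem 2.2).
- Under uniformity assumptions on the stages and starts, and for a fixed final parameter and noise level, a predictor-corrector method needs $O(N^{13/4})$ iterations with high probability (Theorem 4.1).
- The original homotopy admits no polynomial bound on this class (Theorem 4.2 and Example 4.3).

Releasing variables in turn is an old device of variable dimension algorithms [16], used more recently in [4]. The difficulty is that a finished stage can become singular and send the path back through earlier stages. Continuation from the uncoupled limit [11] and decay of sensitivity [14] exclude this by assuming uniform nondegeneracy. Here a fixed fraction of the stages can be nearly singular. We prove that there are nevertheless many indices which the path can never recross. The proof combines a quantitative Sard estimate in the spirit of Yomdin [19] with the idea of resonant windows from Anderson localization [7].

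Section 2 constructs the homotopy and states the main theorem. Section 3 proves the length bound. Section 4 treats path tracing and the comparison with (1.2).

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, $e$ for a vector of ones and $Y=\mathrm{Diag}(y)$. We put $K=[-1,1]^d$, $\Omega_i=\{g_i\le0\}$, $\Omega_i^0=\{g_i<0\}$ and $\Omega^0=\prod_i\Omega_i^0$. A rational function has degree at most $\Delta$ if its numerator and denominator do. Denominators never vanish on the domain considered.

## 2 The Stagewise Homotopy and Its Path

We work under three hypotheses.

**C1.** *The functions $f_i,q_i$ and the components of $g_i,h_i$ are polynomials of degree at most $D$, and $g_i$ has at most $m$ components.*

**C2.** *$\Omega_i\subset K$ and $\Omega_i^0\ne\emptyset$. At each $x\in\Omega_i\setminus\Omega_i^0$, the gradients of the active inequalities are positively linearly independent, and the normal cone condition holds:*

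$$\Big\{x+\sum_{k:\,g_{ik}(x)=0}y_k\nabla g_{ik}(x)\ \Big|\ y_k\ge0\Big\}\cap\Omega_i=\{x\}.$$

**C3.** *The vector $c$ is uniformly distributed on $[-\sigma,\sigma]^{Nd}$. The first and second partial derivatives of each $q_i$ are at most $\kappa\sigma$ in absolute value on $K\times K$.*

Fix $\theta\in(0,1)$ and $x^{(0)}\in\Omega^0$. Let $\chi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right, and set

$$\mu_i(\tau)=1-(1-\theta)\chi(\tau-i+1),\qquad \tau\in R.$$

The *stagewise homotopy* consists of the equations

$$\begin{pmatrix}(1-\mu_i)(\nabla f_i+c_i+\nabla_iq+\nabla g_i\,y_i+\nabla h_i\,z_i)+\mu_i(x_i-x_i^{(0)})\\ Y_ig_i+\mu_ie\\ h_i-\mu_iz_i\end{pmatrix}=0,\quad i=1,\dots,N.\tag{2.1}$$

At $\tau=0$ they force $x=x^{(0)}$. At $\tau=N$ they are exactly the CHIIP equations for (1.1) at $\mu=\theta$.

Substitute $y_{ik}=-\mu_i/g_{ik}$ and $z_i=h_i/\mu_i$ into the first row and call the result $R_i(x,\tau)$. Let $Z$ be the zero set of the $C^1$ map $R=(R_1,\dots,R_N)$ in $\Omega^0\times[0,N]$. Lengths are Euclidean lengths in the variables $(x,\tau)$.

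The first lemma is the boundary argument of [18].

**Lemma 2.1.** *Let $X\subset\Omega_i^0$ be compact. One compact subset of $\Omega_i^0$ contains all solutions $x_i\in\Omega_i^0$ of $R_i=0$ with $\mu_i\in[\theta,1]$, $x_i^{(0)}\in X$, $|c_i|\le\sigma$ and $x_{i\pm1}\in K$.*

*Proof.* Otherwise a sequence of solutions tends to some $x^*\in\Omega_i\setminus\Omega_i^0$, and we may assume that all the parameters converge. The vector $z_i$ and the multipliers of the inequalities inactive at $x^*$ stay bounded. The other multipliers tend to infinity.

If $(1-\mu_i)y_i$ is unbounded, dividing the equation by its norm yields a positive linear dependence of the active gradients. If it is bounded, then $\mu_i\to1$, and the limiting equation puts a point of $X$ in the normal cone at $x^*$. Both cases contradict C2. □

**Theorem 2.2.** *There are $\kappa_0\in(0,1)$ and $C$, depending only on $d,m,D$, with the following property. Suppose that C1–C3 hold with $\kappa\le\kappa_0$. For every $N$, every $\theta\in(0,1)$ and every $x^{(0)}\in\Omega^0$, with probability one the component $\Gamma$ of $Z$ containing $(x^{(0)},0)$ is a $C^1$ arc ending at $\tau=N$. Moreover,*

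$$E\,\mathrm{len}(\Gamma)\le CN.$$

*Proof of the first assertion.* Call $j-1<\tau\le j$ *phase $j$*. In this phase $x_i=x_i^{(0)}$ for $i>j$, and the remaining equations express $(c_1,\dots,c_j)$ as a smooth function of $(x_1,\dots,x_j,\tau)$. Apply Sard's theorem to this function and to its restriction to $\tau=j$. For almost all $c$, the Jacobian $R'$ has full row rank on $Z$, and $\partial R/\partial x$ is nonsingular at zeros with integer $\tau$.

By Lemma 2.1, $Z$ is then a compact one-dimensional manifold. It is transversal to the integer levels of $\tau$, and its boundary lies at $\tau=0$ and $\tau=N$. There is only one point at $\tau=0$, so the arc starting there ends at $\tau=N$. □

**Remark.** a) The coefficients of $f_i,g_i,h_i$ are unrestricted apart from C2, and $\kappa_0$ does not decrease with $N$. The problem may have exponentially many solutions. For instance, $d=1$, $f_i=-x_i^2$, $g_i=x_i^2-1$ and $\sigma\le1/2$ give $2^N$ strict local minimizers.

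b) The end point satisfies stationarity up to $2\theta/(1-\theta)$ and complementarity up to $\theta$, and $h_i=\theta z_i$. Consider a limit of end points as $\theta\to0$. It is a KKT point if the constraints, including the equalities, are positively linearly independent there in the sense of [18]. Indeed, unbounded multipliers would give a dependence in the limit. We do not remove this a posteriori condition, which holds automatically when there are no equalities. The length bound does not use it.

## 3 The Length of the Homotopy Path

In this section, constants depend only on $d,m,D$ unless stated otherwise, and $\kappa\le1$. We write $c$ and $q$ for $c/\sigma$ and $q/\sigma$. For $\mu_i<1$ we then have

$$R_i=\sigma(1-\mu_i)(F_i+c_i),\qquad F_i=G_i+\nabla_iq,$$

where $\sigma G_i$ is the gradient in $x_i$ of

$$f_i-\mu_i\sum_k\log(-g_{ik})+\frac{\|h_i\|^2}{2\mu_i}+\frac{\mu_i\|x_i-x_i^{(0)}\|^2}{2(1-\mu_i)}.$$

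In phase $j$ the unknowns are $u_i=x_i$ for $i<j$ and $u_j=(x_j,\tau)$. The equations are $F_i=-c_i$ for $i\le j$. We use three properties.

- $G_i$ is a rational function of $u_i$ alone, of bounded degree.
- The matrix $(\partial F_i/\partial x_k)$ is symmetric and block tridiagonal. Its off-diagonal blocks are mixed derivatives of $q$, with entries at most $\kappa$.
- $|G_i|\le3$ wherever $F_i=-c_i$.

### 3.1 Two volume estimates

We need estimates whose constants grow only exponentially with the number of variables.

**Lemma 3.1.** *Let the $k$-manifold $M$ be defined in an open subset of $R^p$ by $p-k$ equations with independent differentials. Let each component of $\Phi:M\to R^b$ take values in an interval of length $8$. If the equations and $\Phi$ are rational of degree at most $\Delta$, then the $k$-volume of $\Phi(M)$, counted with multiplicity, is at most $2^b8^k\Delta^p$.*

*Proof.* By the Cauchy–Binet formula, the volume is at most $\sum_S\int_M|d\Phi_S|$. Here $S$ runs over the sets of $k$ components and $d\Phi_S$ is the wedge product of their differentials.

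A point of $M$ with $\Phi_S=v$ and $d\Phi_S\ne0$ is a nondegenerate solution of $p$ polynomial equations of degree at most $\Delta$. Bézout's theorem [2] allows at most $\Delta^p$ such points. By the area formula, each integral is at most $8^k\Delta^p$. □

**Lemma 3.2.** *Let $U\subset R^p$ be open and let $B$ be a compact box with sides at most $2$. Let $F:U\to R^k$, $k\le p$, and $G$, $P$ be rational maps on $U$ of degree at most $\Delta$. Suppose that they have at most $\Delta p$ components in all, and that each variable occurs in at most $\Delta$ components. Suppose also that $B\cap F^{-1}(v)$ is compact for $|v|\le1$.*

*Put $J=(\det AA^T)^{1/2}$, where $A$ is the matrix of $dF$ in an orthonormal basis for the metric $\|du\|^2+\|dG\|^2$. If $|G|\le3$ and $J\le\eta$ on*

$$W=\{u\in U\cap B\mid P(u)=0,\ |F(u)|\le1\},$$

*then $\mathrm{vol}\,F(W)\le C^p\eta$, where $C$ depends only on $\Delta$.*

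*Proof.* Fix $\eta'>\eta$. For $a\in R^p$ and each of the at most $3^p$ relatively open faces $B'$ of $B$, consider the Lagrange equations

$$\nabla_{B'}\big(\|P(u)\|^2+a^Tu+\lambda^TF(u)\big)=0,\qquad u\in U\cap B',\ \lambda\in R^k.$$

Each equation involves at most $\Delta$ components, so its degree is bounded in terms of $\Delta$. By Sard's theorem, for almost all $a$ these equations have independent differentials on their solution set, for every face.

Let $M(a,B')$ be the part of the solution set where $J<\eta'$ and $|G|<4$. It is a $k$-manifold, on which the volume element of $F$ is at most $\eta'$ times that of $\Phi=(u,G)$. Lemma 3.1 gives

$$\mathrm{vol}\bigcup_{B'}F(M(a,B'))\le C^p\eta'.\tag{3.1}$$

Almost every $v\in F(W)$ is a regular value of $F$ on every face. For such a $v$, minimize $\|P\|^2+a^Tu$ over the compact set $B\cap F^{-1}(v)$. Each minimizer satisfies the Lagrange equations on its face. As $a\to0$, the minimizers accumulate only in $W$. Hence $v$ belongs to the union in (3.1) for all sufficiently small admissible $a$. Apply Fatou's lemma along a sequence $a\to0$, and let $\eta'\downarrow\eta$. □

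### 3.2 Resonant windows

Fix a phase $j$, an index $1\le s\le j$, an integer $r\ge0$ and a number $\delta\ge0$. Define the *window* and its set of neighbors by

$$I=[s-r,s+r]\cap[1,j],\qquad \partial I=\{s-r-1,\ s+r+1\}\cap[1,j].$$

Let $\mathcal E_j(s,r,\delta)$ be the event that there exist $u_i$ with $x_i\in\Omega_i^0$ for $i\in I$, points $x_i\in K$ for $i\in\partial I$, and vectors $\xi_i\in R^d$ for $i\in I\cup\partial I$, such that

$$\begin{gathered}F_i=-c_i\quad(i\in I),\qquad |\xi_s|=1,\qquad |\xi_i|\le2^{r+1},\\ \Big|\sum_{i\in I\cup\partial I}\xi_i^T\frac{\partial F_i}{\partial u_k}\Big|\le\delta\quad(k\in I).\end{gathered}\tag{3.2}$$

This event depends only on $(c_i)_{i\in I}$. It quantifies over all solutions in the window and all boundary values, so it covers whichever solution the path selects. For $j>s+r$ it does not depend on $j$. In that case we denote the event with $\delta=0$ by $\mathcal E(s,r)$.

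**Lemma 3.3.** $\Pr\mathcal E_j(s,r,\delta)\le C_1^{\,r+1}\big(\kappa^{(r+1)/2}+\delta\big)$.

*Proof.* At the cost of a factor $d$, assume that a specified coordinate of $\xi_s$ equals $1$. If $j\in I$, restrict $\tau$ to $[j-1+\gamma,j]$. The bound will not depend on $\gamma>0$, so we can let $\gamma\to0$ afterwards.

We apply Lemma 3.2 with $F=(F_i)_{i\in I}$ and $G=(G_i)_{i\in I}$. The variables are the $u_i$, the boundary values, the free coordinates of $2^{-r-1}\xi$, and slack variables in $[-1,1]$. The slack variables turn the last inequalities in (3.2) into equations $P=0$. There are $O(r+1)$ variables, $\Delta$ is bounded, and the fibers are compact by Lemma 2.1. By the Cauchy–Binet formula, it suffices to bound every maximal minor of $A$ at a solution of (3.2) by $C^{r+1}(\kappa^{(r+1)/2}+\delta)$.

The metric is a direct sum over the stages, so we choose the orthonormal basis stage by stage. Omit the zero columns belonging to $\xi$ and the slack variables. Then $A$ is block tridiagonal, its entries are at most $C$, and the entries of its off-diagonal blocks are at most $C\kappa$. The choice of metric makes these bounds independent of the coefficients of $G_i$.

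Fix a maximal minor. For $t,t+1\in I$, let $b_t$ be the number of its columns belonging to stages $\le t$, minus the number of its rows belonging to those stages. If $b_t\ne0$, every nonzero term of the determinant contains an entry linking stages $t$ and $t+1$. There are at most $C^{r+1}$ nonzero terms, so

$$|\text{minor}|\le C^{r+1}\kappa^{\#\{t\,:\,b_t\ne0\}}.\tag{3.3}$$

This is sufficient unless at most $r/2$ of the $b_t$ are nonzero, which we now assume.

Replace the row of the specified coordinate by $\rho=\sum_{i\in I}\xi_i^TA_i$, where $A_i$ is the $i$-th block row. The minor does not change. By (3.2), we can write $\rho=\rho^0+\rho^++\rho^-$ as follows.

- The entries of $\rho^0$ are at most $C\delta$.
- The term $\rho^\pm$ is present only if $s\pm(r+1)\in\partial I$. It is supported on stages $s\pm r$ and $s\pm(r+1)$, and its entries are at most $C2^{r+1}\kappa$.

Expand the determinant linearly in this row. The contribution of $\rho^0$ is at most $C^{r+1}\delta$.

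For $\rho^+$, regard the new row as belonging to stage $s+r$. This raises $b_t$ by one for the $r$ indices $s\le t<s+r$, so at least $r/2$ of these numbers are now nonzero. The argument for (3.3), together with the factor from $\rho^+$ itself, gives the bound $C^{r+1}\kappa^{1+r/2}$. The term $\rho^-$ is treated symmetrically. □

### 3.3 Cuts

For $1\le t<N$, put $\mu_1=\dots=\mu_t=\theta$ and define

$$M_t=\{(x_1,\dots,x_{t+1})\in\Omega_1^0\times\dots\times\Omega_t^0\times K\mid F_i=-c_i,\ i\le t\}.$$

Call $t$ a *cut* if, at every point of $M_t$, every nonzero solution $(\xi_1,\dots,\xi_{t+1})$ of the linearized equations satisfies

$$\max_{i\le t}2^{-i}|\xi_i|<2^{-t-1}|\xi_{t+1}|.\tag{3.4}$$

This property depends only on $c_1,\dots,c_t$. All integers $t\le0$ are cuts by convention.

**Lemma 3.4.** *Let $1\le t<N$.*

*(a) If $t$ is not a cut, then $\mathcal E(s,t-s)$ occurs for some $s\le t$ which exceeds every cut smaller than $t$.*

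*(b) If $t$ is a cut, then almost surely $\Gamma$ meets the level $\tau=t$ exactly once. From then on, $(x_1,\dots,x_t)=\varphi(x_{t+1})$, where $\varphi$ is a smooth $C$-Lipschitz map on $K$ determined by $c_1,\dots,c_t$.*

*Proof.* (a) Take a solution $\xi$ violating (3.4), and let $s\le t$ maximize $2^{-i}|\xi_i|$. Normalize so that $|\xi_s|=1$. Then $|\xi_i|\le2^{i-s}\le2^{t-s+1}$ for $i\le t+1$. By symmetry of the Jacobian, (3.2) holds with $r=t-s$ and $\delta=0$. If $s\le t'<t$, the restriction of $\xi$ to stages $1,\dots,t'+1$ shows that $t'$ is not a cut.

(b) By (3.4), $\xi_{t+1}=0$ forces $\xi=0$. Hence the projection $M_t\to K$ is a local homeomorphism. The set $M_t$ is compact by Lemma 2.1, and $K$ is simply connected. Therefore $M_t$ is a finite disjoint union of graphs of smooth maps $\varphi$ on $K$. Again by (3.4), $|\varphi_i'\xi|\le2^{i-t-1}|\xi|$. Summing over $i$ gives the Lipschitz bound.

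The first point of $\Gamma$ with $\tau=t$ is determined by $c_1,\dots,c_t$, and it selects one of these graphs. The path crosses this level transversally and stays on the selected graph while $\tau\ge t$. At a first return to $\tau=t$ we would have $x_i=x_i^{(0)}$ for all $i>t$. The graph would then give the same $x_1,\dots,x_t$ as before, which is impossible on a simple arc. □

Let $\Gamma_j$ be the part of $\Gamma$ in phase $j$.

**Lemma 3.5.** *There is $C_2\ge1$ such that, almost surely, $\mathrm{len}(\Gamma_j)\le C_2^{\,j}$ and*

$$E\big[\mathbf 1_{\{t\text{ is a cut}\}}\,\mathrm{len}(\Gamma_j)\ \big|\ c_i,\ i\ne t+1\big]\le C_2^{\,j-t}\qquad(1\le t<j).$$

*Proof.* The first bound is Lemma 3.1 with $k=1$ and $\Phi=(u_1,\dots,u_j)$.

For the second, fix the $c_i$ with $i\ne t+1$, and suppose that $t$ is a cut. This fixes $\varphi$. Let $M$ be the set of $(u_{t+1},\dots,u_j)$ with $j-1<\tau<j$ such that

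$$F_i=-c_i\quad(t+2\le i\le j),\qquad |G_{t+1}|<4.$$

By Sard's theorem, $M$ is almost surely a regularly defined manifold of dimension $d+1$. Give it the metric induced by $(u,G_{t+1})$. Its volume is at most $C^{j-t}$ by Lemma 3.1.

In this metric, the map

$$\Psi=G_{t+1}+\nabla_{t+1}q\big(\varphi_t(x_{t+1}),x_{t+1},x_{t+2}\big)$$

has derivative of norm at most $C$. The coarea formula gives

$$\int \mathrm{len}\,\Psi^{-1}(-c_{t+1})\,dc_{t+1}\le C\,\mathrm{vol}(M).$$

By Lemma 3.4(b), all but finitely many points of $\Gamma_j$ lie in the image of $\Psi^{-1}(-c_{t+1})$ under the $C$-Lipschitz map which supplies the earlier stages by $\varphi$. Since $c_{t+1}$ has density at most $1$, the bound follows. □

### 3.4 Proof of the length bound in Theorem 2.2

Fix $j$ and put $S_n=\{t\mid 2^n\le j-t<2^{n+1}\}$. Let $n\ge0$ be the least integer for which each of $S_n,S_{n+1},S_{n+2}$ contains a cut. It exists because nonpositive integers are cuts.

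Suppose that $n\ge1$. By minimality, $S_{n-1}$ contains no cut. Start from its largest element $t_1$. As long as $t_a\in S_{n-1}$, use Lemma 3.4(a) to choose $s_a$, and put

$$r_a=t_a-s_a,\qquad t_{a+1}=s_a-r_a-1.$$

The resulting windows are disjoint, and all the events $\mathcal E(s_a,r_a)$ occur. The windows cover $S_{n-1}$, and each $s_a$ exceeds a cut in $S_n$. Hence

$$\sum_a(r_a+1)\ge2^{n-2},\qquad s_a-r_a=2s_a-t_a>j-2^{n+2}+1.\tag{3.5}$$

For each $n\ge1$, let $\mathcal B_n$ be the union of the events $\bigcap_a\mathcal E(s_a,r_a)$ over all sequences of consecutive windows which start from $t_1=j-2^{n-1}$ and satisfy (3.5). Let $\mathcal B_0$ be the sure event. By (3.5), $\mathcal B_n$ does not depend on $c_{t+1}$ for any $t\in S_{n+2}$.

Put $\varepsilon=C_1\sqrt\kappa$ and assume that $\varepsilon\le1/4$. There are $2^{\ell-1}$ sequences of radii with $\sum_a(r_a+1)=\ell$. Events on disjoint windows are independent, so Lemma 3.3 gives

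$$\Pr\mathcal B_n\le\sum_{\ell\ge2^{n-2}}2^{\ell-1}\varepsilon^\ell\le(2\varepsilon)^{2^{n-2}}\qquad(n\ge1).$$

Now apply Lemma 3.5, using its first bound when $t\le0$:

$$E\,\mathrm{len}(\Gamma_j)\le\sum_{n\ge0}\ \sum_{t\in S_{n+2}}E\big[\mathbf 1_{\mathcal B_n}\mathbf 1_{\{t\text{ is a cut}\}}\mathrm{len}(\Gamma_j)\big]\le\sum_{n\ge0}2^{n+2}C_2^{\,2^{n+3}}\Pr\mathcal B_n.$$

Choose $\kappa_0$ so that $2C_1\sqrt{\kappa_0}\le(2C_2)^{-32}$. The term with $n\ge1$ is then at most $2^{n+2}2^{-2^{n+3}}$. Thus $E\,\mathrm{len}(\Gamma_j)\le C$, and summing over $j$ proves the theorem. □

For use below, we also require $\kappa_0\le C_1^{-24}$.

## 4 Implementation and Comparison with the CHIIP Method

The path can be traced by the usual Euler–Newton scheme [1]. For $w=(x,\tau)$, let $T(w)$ be the unit kernel vector of $R'(w)$ with $\det\binom{R'(w)}{T(w)^T}>0$. A superscript $+$ denotes the Moore–Penrose inverse.

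**Algorithm (the stagewise method).**

*Step 1.* Choose a steplength $\alpha>0$ and set $w=(x^{(0)},0)$.

*Step 2 (predictor).* Set $\bar w=w+\alpha T(w)$.

*Step 3 (corrector).* Set $w=\bar w-R'(\bar w)^+R(\bar w)$.

*Step 4.* If $\tau\ge N+1$, return $x$. Otherwise go to Step 2.

**Theorem 4.1.** *Assume the hypotheses of Theorem 2.2, with $\theta$ and $\sigma$ fixed. Suppose that the triples $(f_i,g_i,h_i)$ come from a fixed finite list, and that $x_i^{(0)}$ lies in a compact subset of $\Omega_i^0$ fixed for each triple. There is $\beta>0$ such that, with $\alpha=\beta N^{-2}$ and probability $1-O(N^{-1/4})$, the algorithm stops after $O(N^{13/4})$ iterations, within distance $\alpha$ of the $x$-component of the end point of $\Gamma$.*

*Proof.* Constants may now depend on the fixed data, but not on $N$. Extend $\Gamma$ to $\tau>N$ by keeping $x$ constant. By Lemma 2.1 and sparsity, $R'$ is Lipschitz in the Euclidean operator norm, with a fixed constant, on balls of fixed radius about points of $\Gamma$.

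We first show that, with the stated probability, the least singular value of $R'$ on $Z$ is at least $N^{-2}$. If this fails, it fails at a point with $j-1<\tau<j$ for some $j$. There is then a vector $\lambda$ with $|\lambda|=1$ and $|\lambda^TR'|\le CN^{-3/2}$.

Put $\xi_i=(1-\mu_i)\lambda_i$. The $x_k$-block of $\lambda^TR'$ is $\mu_k\lambda_k^T+O(|\xi|)$, so $|\xi|\ge1/C$ for large $N$. In the variables $u_1,\dots,u_j$ we have $\lambda^TR'=\sigma\xi^TF'$. Normalize $\xi$ and let $s$ be the index of its largest block. We find that $\mathcal E_j(s,r,CN^{-3/2})$ occurs for every $r$.

Take the least $r$ with $\kappa_0^{(r+1)/2}\le N^{-3/2}$. Then $r=O(\log N)$ and $C_1^{r+1}\le C_1N^{1/8}$. As $s$ and $j$ vary, there are at most $N(r+2)$ distinct events. By Lemma 3.3, their union has probability $O(N^{-1/4})$.

Assume now that the singular value bound holds, and parametrize $\Gamma$ by arc length as $\gamma(a)$. For small $\beta$, within distance $10\alpha$ of any $\gamma(a)$ we have $\|R'^{+}\|\le2N^2$, and $T$ is $O(N^2)$-Lipschitz.

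Suppose that $\|w-\gamma(a)\|\le\alpha/10$, and put $p=\gamma(a+\alpha)$. Then $\|\bar w-p\|\le\alpha/10+O(\beta\alpha)\le\alpha/5$. Let $b=T(\bar w)^T(\bar w-p)$, so that $|b|\le\alpha/5$. Since $R(\bar w)=R'(\bar w)(\bar w-p)+O(\alpha^2)$, the corrected point is

$$p+b\,T(\bar w)+O(\beta\alpha)=\gamma(a+\alpha+b)+O(\beta\alpha).$$

For small $\beta$, the distance bound is preserved and $a$ increases by at least $4\alpha/5$. The algorithm therefore stops at a point as claimed, after $O(N^2\,\mathrm{len}(\Gamma))$ iterations. By Theorem 2.2 and Markov's inequality, $\mathrm{len}(\Gamma)\le N^{5/4}$ with probability $1-O(N^{-1/4})$. □

We now return to (1.2). With a common parameter, a turning point of one stage makes all the other stages retrace their steps, as in the mountain climbing problem [9]. The nested intervals used below are related to the increasing subsequences which count the states of the Preisach model [6].

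**Theorem 4.2.** *Assume C1–C3, with $q=0$ and all stages equal to one fixed stage. Let the $x_i^{(0)}$ be independent of each other and of $c$, and uniform on a fixed ball in $\Omega_1^0$. Let $\Gamma_N^*$ be the path of (1.2) up to its first point with $\mu=\theta$. Suppose that, with positive probability, $\mu$ is not monotone along $\Gamma_1^*$. Then there is $\gamma>0$ such that, for all large $N$,*

$$\Pr\big\{\mathrm{len}(\Gamma_N^*)\ge\exp(\gamma\sqrt N)\big\}\ge1-\exp(-\gamma N).$$

*Proof.* The paths exist almost surely, and meet $\mu=\theta$ transversally, by Lemma 2.1 and Sard's theorem.

Consider one stage, and let $\psi$ be the value of $\mu$ along its path. If $\psi$ is not monotone, choose positions $p<p'$ maximizing $\psi(p')-\psi(p)$, and put $a=\psi(p)$ and $b=\psi(p')$. Then $\theta<a<b<1$, both numbers are critical values of $\psi$, and

$$\psi\le b\ \text{ after }p,\qquad \psi\ge a\ \text{ before }p'.\tag{4.1}$$

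We claim that $(a,b)$ has a density. Write $R(x,\mu)=0$ for the reduced equation of the stage. For almost all $(x^{(0)},c)$, the critical values of $\mu$ on its solution curve form a semialgebraic null set, which is finite. By semialgebraic choice [2], these values and corresponding critical points are given by finitely many semialgebraic functions, smooth off a null set.

Differentiate $R=0$ along one of these functions and multiply by a nonzero left null vector $v$ of $\partial R/\partial x$. With $c$ in its original scale, this gives

$$\big(v^T\partial R/\partial\mu\big)\,d\mu=v^T\big(\mu\,dx^{(0)}-(1-\mu)\,dc\big).$$

For two different values of $\mu$, the right sides are linearly independent. So each pair of distinct critical values is almost everywhere a submersion of the data, which proves the claim.

Choose a set $V\subset R^2$ of probability $\pi_0>0$ on which the density is at most some $L$ and $b-a\ge\eta>0$. Divide the plane into half-open squares of side $N^{-1/2}$. Reveal the stages in turn, and mark the square containing $(a_i,b_i)$ whenever this pair exists and lies in $V$.

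While fewer than $\pi_0N/(2L)$ squares are marked, the next stage marks a new one with probability at least $\pi_0/2$. By the Chernoff bound, at least $\gamma_1N$ squares are marked, except with probability exponentially small in $N$. These squares lie on $O(\sqrt N)$ antidiagonals, so one antidiagonal contains $k\ge\gamma_2\sqrt N$ of them. After relabeling,

$$a_1<a_2<\dots<a_k<b_k<\dots<b_2<b_1.$$

The projection of $\Gamma_N^*$ to stage $i$ stays on the path of that stage. Take any subarc with $\mu>b_i$ at one end and $\mu<a_i$ at the other, and traverse it from the first end. By (4.1), stage $i$ starts before $p$ and finishes after $p'$. So it passes through $p$ and later through $p'$. This divides the subarc into three, each having $\mu\ge b_i$ at one end and $\mu\le a_i$ at the other.

Apply this for $i=1,\dots,k$. We obtain $3^k$ consecutive subarcs, on each of which $\mu$ changes by at least $\eta$. □

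**Example 4.3.** Let $d=1$, $\theta\le1/10$ and $\sigma\le1/10$, and let the starting values be uniform on $[1/4,3/4]$. Consider

$$\min\ \sum_{i=1}^N\Big(10x_i^4-\tfrac32x_i^2+\big(\tfrac12+c_i\big)x_i\Big)\qquad\text{s.t.}\quad x_i^2\le1,\ i=1,\dots,N.$$

This problem has a unique KKT point. For one stage and $\mu<1$, equation (1.2) reads

$$Q(x,\mu):=40x^3-3x+\tfrac12+c+\frac{2\mu x}{1-x^2}+\frac{\mu}{1-\mu}(x-x^{(0)})=0.$$

Take $(x^{(0)},c)=(1/2,0)$. For $0\le x<1$,

$$Q(x,1/10)\ge-\frac2{\sqrt{40}}+\frac12-\frac1{18}>0.$$

Hence the path must cross $x=0$ before it reaches $\mu=1/10$. The only zero of $Q$ with $x=0$ has $\mu=1/2$, and there $\partial Q/\partial x=-1$. This derivative is positive near the start of the path, so $\mu$ has changed direction.

The strict inequalities persist for nearby $(x^{(0)},c)$, and Theorem 4.2 applies. With high probability the CHIIP path has length at least $\exp(\gamma\sqrt N)$. The stagewise path has expected length $O(N)$, and it keeps this bound when any coupling allowed by Theorem 2.2 is added.

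The value of $\kappa_0$ furnished by the proof is very small, and we have not optimized it or the exponent in Theorem 4.1. Strongly coupled problems, such as the beam example in [18], are not covered. Whether the stagewise path has polynomial expected length for every fixed coupling strength remains open.
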